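# A SHORT PROOF OF WILKS' THEOREM FOR THE DIFFERENTIALLY PRIVATE CLIPPED MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that empirical likelihood (EL), computed from Laplace-privatized block means of clipped i.i.d. data, has a $\chi^2_1$ limit at the clipped population mean. The EL ratio is trapped between two explicit products, one from the arithmetic–geometric mean inequality and one from a single choice of weights. The same Taylor remainder controls both. No Lagrange multiplier equation is solved, and no separate convex hull argument is needed. One fourth-moment calculation and Lyapunov's central limit theorem finish the proof, and the limit for adjusted empirical likelihood (AEL) follows in a few lines. With the population and clipping bounds fixed and the blocks of equal size, it suffices that the number of blocks tends to infinity. The block size and the privacy budget may follow any deterministic sequences.

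## 1 INTRODUCTION

A confidence interval built from privatized data needs a calibration that remains valid after noise is added. Anonymous (2026) clips $n$ i.i.d. observations to a fixed range, averages them in $B$ equal blocks, perturbs each average with Laplace noise, and applies empirical likelihood (Owen, 1988) to the results. The main theorem of that paper, its Theorem 2.3, gives a $\chi^2_1$ limit at the clipped mean when $B\to\infty$, $B=o(n)$, and the privacy budget is fixed. Its Theorem 2.5 gives the same limit for AEL.

Much of the original proof concerns the weights that maximize the likelihood. It shows that the constraint is feasible, represents the maximizer through a Lagrange multiplier, bounds the multiplier, expands it, and substitutes the expansion into the likelihood.

We never locate the maximizer. Given $N$ residuals $y_j$, put $t_j=y_j\sum_k y_k/\sum_k y_k^2$. If every $|t_j|<1$, the EL ratio $R$ satisfies

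$$
\prod_{j=1}^N e^{t_j}(1-t_j)\;\le\; R\;\le\;\prod_{j=1}^N\frac1{1+t_j}.
$$

Each inequality takes two lines to prove. Since $\sum_j t_j=\sum_j t_j^2$, the logarithms of the two products agree up to cubic terms. The Wilks limit is thereby reduced to the behavior of three sums.

The paper contributes the following.

- We derive from these products a deterministic bound on the distance between $-2\log R$ and the squared self-normalized sum, valid when a cubic error term is at most $1/27$ (Proposition 2.1).
- We prove both limit theorems of Anonymous (2026) in full (Theorems 2.3 and 2.5). The only limit theorems quoted are those of Lyapunov and Slutsky.
- For a fixed population and fixed clipping bounds, the same proof shows that neither $B=o(n)$ nor a fixed privacy budget is needed (Remark 2.4).

**Related literature.** The multiplier proof goes back to Owen (1988; 1990), and Owen (2001) gives a version for triangular arrays. It remains in use in recent work such as Shen & Xu (2026). Hjort et al. (2009) instead compare the dual objective with a quadratic function, assuming feasibility. Peng & Schick (2013) recast Owen's argument as deterministic inequalities and show that feasibility follows from the other hypotheses. We follow them in separating a deterministic bound from the probability. Our Corollary 2.2 is a special case of their Theorem 6.1, with a different proof.

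Other arguments work directly with the weights. Duchi et al. (2021) and Namkoong (2026) do so for general divergences and functionals. The closest precedent for our strategy is Ram & Ramdas (2026). In proving a law of the iterated logarithm for the related statistic $\mathrm{KL}_{\inf}$, they bound it by evaluating at an affine tilt of the empirical law.

Our ingredients are classical. The left product comes from the Euclidean likelihood weights (Owen, 1991; 2001). The right product is weak duality at the usual first-order approximation to the multiplier. Pairing a feasible point with a dual bound is routine in convex optimization. What we add is the observation that the two bounds use the same numbers $t_j$ with opposite signs, so that one estimate proves the theorem. We have not found this form of the argument elsewhere.

## 2 SETTING AND THEORETICAL RESULTS

Let $x_1,\dots,x_n$ be i.i.d. copies of a real random variable $X$, and fix $x_{\min}<x_{\max}$. Write

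$$
\mathrm{clip}(x)=\min\{\max\{x,x_{\min}\},x_{\max}\},\qquad \mu_c=\mathbb E[\mathrm{clip}(X)],\qquad \sigma_c^2=\mathrm{Var}(\mathrm{clip}(X)).
$$

We allow $\sigma_c=0$. As in Anonymous (2026), $n=mB$ for an integer block size $m$, and the released values are

$$
\tilde x_j=\frac1m\sum_{i=(j-1)m+1}^{jm}\mathrm{clip}(x_i)+z_j,\qquad j=1,\dots,B. \tag{1}
$$

The $z_j$ are independent of each other and of the data. Each has the centered Laplace distribution with scale $b=(x_{\max}-x_{\min})/(m\epsilon)$. This is the Laplace mechanism of Dwork et al. (2006) with privacy budget $\epsilon>0$.

### 2.1 EL Limit for the Private Mean

For a list $y=(y_1,\dots,y_N)$ of real numbers, call a weight vector $w$ *feasible* if $w_j\ge0$, $\sum_j w_j=1$, and $\sum_j w_jy_j=0$. Define

$$
R(y)=\max_{w\text{ feasible}}\ \prod_{j=1}^N Nw_j,
$$

with $R(y)=0$ and $-2\log R(y)=+\infty$ if no feasible vector exists. Multiplying $y$ by a positive constant leaves $R(y)$ unchanged. The private EL ratio at a candidate mean $\theta$ is

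$$
\mathcal R(\theta)=R(\tilde x_1-\theta,\dots,\tilde x_B-\theta).
$$

We use only three summaries of a list:

$$
S=\sum_j y_j,\qquad V=\sum_j y_j^2,\qquad W=\sum_j|y_j|^3 .
$$

**Proposition 2.1 (Two-sided bound).** *Suppose that $V>0$ and $\rho:=|S|^3W/V^3\le 1/27$. Then $R(y)>0$ and*

$$
\left|-2\log R(y)-\frac{S^2}{V}\right|\le\rho .
$$

The proof is in Section A. The bound holds for every list satisfying its hypothesis, so its asymptotic consequence needs no independence.

**Corollary 2.2.** *If a sequence of random lists satisfies $S\xrightarrow{D}N(0,1)$, $V\xrightarrow{p}1$, and $W\xrightarrow{p}0$, then $-2\log R(y)\xrightarrow{D}\chi_1^2$.*

*Proof.* Slutsky's theorem gives $\rho\xrightarrow{p}0$ and $S^2/V\xrightarrow{D}\chi_1^2$. Proposition 2.1 therefore applies with probability tending to one, and $-2\log R(y)-S^2/V\xrightarrow{p}0$. □

The next theorem contains Theorem 2.3 of Anonymous (2026), which is the case of fixed $\epsilon$ and $m\to\infty$.

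**Theorem 2.3.** *Fix the law of $X$ and the bounds $x_{\min}<x_{\max}$, and generate $\tilde x_1,\dots,\tilde x_B$ by Equation (1). Along any deterministic sequence of triples $(B,m,\epsilon)$ with integer $m\ge1$, $\epsilon>0$, and $B\to\infty$,*

$$
-2\log\mathcal R(\mu_c)\xrightarrow{D}\chi_1^2 .
$$

Section B proves the theorem by checking the three conditions of Corollary 2.2. It follows that the set $\{\theta:-2\log\mathcal R(\theta)\le\chi_1^2(\alpha)\}$ covers $\mu_c$ with probability tending to $1-\alpha$, where $\chi^2_1(\alpha)$ is the upper $\alpha$-quantile.

**Remark 2.4 (The noise need not be negligible).** When $\sigma_c>0$, the ratio of noise variance to sampling variance within a block is

$$
\frac{2(x_{\max}-x_{\min})^2}{m\epsilon^2\sigma_c^2}\ \ge\ \frac{8}{m\epsilon^2},
$$

because $\sigma_c^2\le(x_{\max}-x_{\min})^2/4$. Under the original assumptions this ratio tends to zero. In the main simulation design of Anonymous (2026), however, $n/B\le6$ and $\epsilon=0.1$, so it exceeds $130$. Theorem 2.3 also covers sequences along which the noise dominates in this way.

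### 2.2 AEL Limit for the Private Mean

AEL (Chen et al., 2008) appends one artificial residual to the list. For a constant $a_B>0$, the adjusted ratio is

$$
\mathcal R^{adj}(\theta)=R\Big(\tilde x_1-\theta,\ \dots,\ \tilde x_B-\theta,\ -\frac{a_B}{B}\sum_{j=1}^B(\tilde x_j-\theta)\Big).
$$

Anonymous (2026) takes $a_B=\max\{1,(\log B)/2\}$, so the following result contains Theorem 2.5 of that paper.

**Theorem 2.5.** *Under the assumptions of Theorem 2.3, if $a_B=o(B)$, then $-2\log\mathcal R^{adj}(\mu_c)\xrightarrow{D}\chi_1^2$.*

The proof is in Section C.

## 3 COMPARISON

The original proof can be shortened by citing a general EL theorem, but the work then moves into the proof of that theorem. Table 1 therefore compares the arguments with such citations unfolded.

Table 1: How each argument treats the optimization problem.

| Argument | Feasibility | Exact optimizer | Quadratic approximation |
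|---|---|---|---|
| Anonymous (2026) | Separate lemma, using a central limit theorem within blocks | Multiplier shown to exist, then bounded | Expand the multiplier equation, then the likelihood |
| Hjort et al. (2009) | Assumed, so it must be checked separately | Dual representation through the multiplier | Compare the maxima of two concave functions |
| Peng & Schick (2013) | Separate tail inequality for bounded variables | Owen's existence result, then a bound | Expand the multiplier equation, then the likelihood |
| This paper | The weights are written down | Not used | One Taylor remainder at explicit points |

The weight-based results of Duchi et al. (2021) and Namkoong (2026) are much more general than ours. They rest on the divergence being nearly quadratic close to the uniform weights, so competing weights far from uniform must also be accounted for. Here the arithmetic–geometric mean inequality handles all competitors at once.

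The probabilistic part is also shorter than the original. One expansion of a fourth power replaces the $c_r$-inequality, Rosenthal's inequality, and the separate treatment of $\sigma_c=0$. The argument does not have to be repeated for AEL.

The saving does not come from stronger hypotheses. Since $\max_j|y_j|^3\le W\le V\max_j|y_j|$, the condition on $W$ in Corollary 2.2 is equivalent to the usual condition $\max_j|y_j|\xrightarrow{p}0$. Nor does it come from working in one dimension. For $y_j\in\mathbb R^d$ with $V=\sum_jy_jy_j^\top$ invertible, set $t_j=S^\top V^{-1}y_j$, $T=S^\top V^{-1}S$, and $\rho=\sum_j|t_j|^3$. Equation (2) below still holds, and the rest of Section A applies unchanged.

## 4 CONCLUSION

The Wilks limits for Laplace-privatized block means follow from two product bounds and one fourth-moment inequality. For a fixed population and fixed clipping bounds, both limits hold as $B\to\infty$, whatever the common block size and privacy budget, provided $a_B=o(B)$ for AEL. Like the original theorems, they are asymptotic and concern the clipped mean $\mu_c$.

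## AI USE STATEMENT

The proofs and text were produced by an AI model. They have not been verified with a proof assistant.

## A PROOF OF PROPOSITION 2.1

Put $t_j=Sy_j/V$ and $T=S^2/V$. Direct substitution gives

$$
\sum_j t_j=\sum_j t_j^2=T,\qquad \sum_j t_jy_j=S,\qquad \sum_j|t_j|^3=\rho. \tag{2}
$$

In particular, $|t_j|\le\rho^{1/3}\le1/3$ for every $j$.

**Step 1 (one feasible vector).** The numbers $1-t_j$ are positive, sum to $N-T$, and satisfy $\sum_j(1-t_j)y_j=0$. Hence $w_j=(1-t_j)/(N-T)$ is feasible. Since $0<1-T/N\le e^{-T/N}$,

$$
R(y)\ \ge\ (1-T/N)^{-N}\prod_j(1-t_j)\ \ge\ e^{T}\prod_j(1-t_j)\ >\ 0. \tag{3}
$$

**Step 2 (all feasible vectors).** If $w$ is feasible, then $\sum_jw_jt_j=0$, so the nonnegative numbers $Nw_j(1+t_j)$ have average one. By the arithmetic–geometric mean inequality, their product is at most one. Hence

$$
R(y)\ \le\ \prod_j(1+t_j)^{-1}. \tag{4}
$$

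**Step 3 (taking logarithms).** Let $r(t)=2\log(1+t)-2t+t^2$. By Equation (2),

$$
2\sum_j\log(1+t_j)=T+\sum_jr(t_j),\qquad 2\sum_j\log(1-t_j)=-3T+\sum_jr(-t_j).
$$

Equations (4) and (3) thus become

$$
\sum_j r(t_j)\ \le\ -2\log R(y)-T\ \le\ -\sum_j r(-t_j).
$$

On $[-1/3,1/3]$ we have $0\le r'(t)=2t^2/(1+t)\le3t^2$. Since $r(0)=0$, this gives $|r(t)|\le|t|^3$ there. Both outer sums are therefore at most $\rho$ in absolute value. □

## B PROOF OF THEOREM 2.3

We use Lyapunov's central limit theorem in the following form (Billingsley, 1995, Theorem 27.3). Suppose that in each row of a triangular array the variables are independent and centered, with variances summing to one. If the sum of their third absolute moments tends to zero, then the row sums converge in distribution to $N(0,1)$.

**Step 1 (a fourth-moment bound).** Choose $K\ge6$ such that $\mathbb E(\mathrm{clip}(X)-\mu_c)^4\le K\sigma_c^4$. This is possible because $\mathrm{clip}(X)$ is bounded and the left side vanishes when $\sigma_c=0$. The constant $K$ does not depend on $B$, $m$, or $\epsilon$. The noise obeys the same inequality, since $\mathbb Ez_1^4=24b^4=6(\mathbb Ez_1^2)^2$.

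The inequality is unaffected by scaling. By Equation (1), $\tilde x_1-\mu_c$ is therefore a sum of $m+1$ independent centered variables $\xi_i$ whose variances $v_i$ satisfy $\mathbb E\xi_i^4\le Kv_i^2$. Put $\sigma^2=\sum_iv_i$, which is positive because of the noise. Expanding the fourth power, with the second sum taken over ordered pairs, gives

$$
\mathbb E(\tilde x_1-\mu_c)^4=\sum_i\mathbb E\xi_i^4+3\sum_{i\ne k}v_iv_k\ \le\ K\Big(\sum_iv_i\Big)^2=K\sigma^4 .
$$

**Step 2 (the three sums).** Let $y_j=(\tilde x_j-\mu_c)/(\sigma\sqrt B)$ for $j\le B$, so that $\mathcal R(\mu_c)=R(y)$. The $y_j$ are i.i.d. and centered, with $\mathbb Ey_1^2=1/B$ and $\mathbb Ey_1^4\le K/B^2$. Using the Cauchy–Schwarz inequality for the last bound,

$$
\mathbb EV=1,\qquad \mathrm{Var}(V)\le B\,\mathbb Ey_1^4\le\frac KB,\qquad \mathbb EW\le B\sqrt{\mathbb Ey_1^2\ \mathbb Ey_1^4}\le\sqrt{\frac KB}.
$$

Hence $V\xrightarrow{p}1$ and $W\xrightarrow{p}0$. Moreover, $\mathbb EW\to0$ is exactly Lyapunov's condition, so $S\xrightarrow{D}N(0,1)$. Corollary 2.2 completes the proof. □

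## C PROOF OF THEOREM 2.5

Keep the notation of Section B. After division by $\sigma\sqrt B$, the artificial residual at $\theta=\mu_c$ is $y_{B+1}=-(a_B/B)S$. It tends to zero in probability, because $a_B/B\to0$ and $S$ converges in distribution. Appending it changes $S$, $V$, and $W$ by $y_{B+1}$, $y_{B+1}^2$, and $|y_{B+1}|^3$, respectively. The three limits are unaffected, so Corollary 2.2 applies to $\mathcal R^{adj}(\mu_c)=R(y_1,\dots,y_{B+1})$. □
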